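\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{\it Theorem}
\newtheorem{lemma}{\it Lemma}
\newtheorem{corollary}{\it Corollary}
\newtheorem{proposition}{\it Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bK}{\mathbf{K}}

\begin{document}

\title{A Kolmogorov--Szeg\"o Formula for Non-Gaussian Processes: Attaining the Entropic Limits in Sequential Prediction and Recursive Algorithms}
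\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Kolmogorov--Szeg\"o formula, as an equality, to every stationary ergodic process of finite variance. When each frequency band is predicted nonlinearly from the lower ones, the residual converges to a Gaussian process as the bands shrink. The geometric mean of its spectrum equals the entropy power of the original process. We also show that a long cascade of identical all-pass filters, which changes neither the spectrum nor the entropy rate, drives the optimal mean-square prediction error of every such process to the entropic lower bound.
\end{abstract}

\section{Introduction}

Entropy limits how well a sequence can be predicted. For a stationary process $\{\bx_k\}$ with differential entropy rate $h_\infty(\bx)$, no predictor has a mean-square error below Shannon's entropy power \cite{Shannon,Cover}
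\[
N(\bx)=\frac{2^{2h_\infty(\bx)}}{2\pi\e}.
\]
Fang and Zhu \cite{FZ} gave $\mathcal{L}_p$ versions of this bound for sequential prediction and recursive algorithms, and proposed further study of the conditions for achieving them. In general the bound is loose: a non-Gaussian i.i.d.\ sequence has prediction error equal to its variance, which may be arbitrarily larger than $N(\bx)$.

For Gaussian processes the theory is exact. By the Kolmogorov--Szeg\"o formula, the prediction error and the entropy power both equal the geometric mean of the power spectrum $S$. For other processes these identities become inequalities. The generalizations in \cite{FSJIZ,FZ2} insert a negentropy rate, which is by definition the amount by which the Gaussian entropy formula fails. In this paper, we restore both identities, assuming only stationarity, ergodicity, and finite variance. First, we prove that
\begin{equation}\label{intro}
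h_\infty(\bx)=\frac{1}{4\pi}\int_{-\pi}^{\pi}\log\left[2\pi\e S_*(\omega)\right]\dd\omega,
\end{equation}
where $S_*(\omega)$ is the power at frequency $\omega$ that no function of the lower frequencies can predict. Second, fix $0<|a|<1$ and pass the process $m$ times through the all-pass filter
\begin{equation}\label{section}
\by_k=a\bx_k+\bx_{k-1}-a\by_{k-1}.
\end{equation}
We prove that the least mean-square prediction error of the output tends to $N(\bx)$ as $m\to\infty$. Thus the entire gap in the entropic bound can be removed by changing phases, with a filter that does not depend on the process. We also determine exactly which all-pass filters have this property, find the limiting multistep and $\mathcal{L}_p$ errors, and obtain an entropy power inequality that adds powers frequency by frequency.

Section~II sets up the notation and defines $S_*$. Section~III states and proves the main theorems. Section~IV applies them to recursive algorithms, and Section~V concludes.

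The closest earlier results are those of Kanter \cite{Kanter} and of Shepp, Slepian, and Wyner \cite{SSW}, who used entropy to bound the advantage of nonlinear over linear prediction of moving averages. Corollary~\ref{MA} shows that their constant is optimal for every i.i.d.\ input of finite variance. It is well known that Fourier transforms and dispersive linear maps make marginal distributions more nearly Gaussian \cite{PW,ZF,DKS}, and conditional central limit theorems are known for random Gaussian projections \cite{Reeves}. Here the filter is deterministic and time-invariant, the conditioning is on the infinite past, and the limiting variance is the entropy power. The idea of using ergodicity to force a spectral process to be Gaussian goes back to Foia\c{s} and Str\u{a}til\u{a} \cite{FS}, who treated spectra carried by Kronecker sets. We are not aware of an earlier version of \eqref{intro} or of the all-pass limit theorem.

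\section{Preliminaries}

Random quantities are set in boldface, logarithms have base $2$, and $\|\cdot\|_p$ is the $\mathcal{L}_p$ norm. Except for the states of the recursion in Section~IV, processes are indexed by $\mathbb{Z}$ and are real and strictly stationary, with zero mean and finite variance. We write $\bX_L=\bx_{0,\ldots,L-1}$ and $\bx_{<0}=(\bx_k)_{k<0}$. The entropy rate is
\[
h_\infty(\bx)=\lim_{L\to\infty}\frac{h(\bX_L)}{L}=h(\bx_0|\bx_{<0})\in[-\infty,\infty),
\]
where a law without a density has entropy $-\infty$. The optimal prediction error is
\[
D_p(\bx)=\inf_g\|\bx_0-g(\bx_{<0})\|_p ,
\]
with $g$ ranging over all measurable functions. The entropic bound \cite{Cover,FZ} for $p=2$ reads
\begin{equation}\label{bound}
D_2(\bx)^2\geq N(\bx).
\end{equation}

We realize $\{\bx_k\}$ on its sequence space, with shift $T$. The map $\bff\mapsto\bff\circ T$ is unitary on the complex space $\mathcal{L}_2$ of all square-integrable functions of the process. By the spectral theorem, each bounded Borel function $\phi$ on $\mathbb{T}=\mathbb{R}/2\pi\mathbb{Z}$ defines a filter $\bff\mapsto\phi[\bff]$, with $\e^{\ii k\omega}[\bff]=\bff\circ T^k$. The filter is real if $\phi(-\omega)=\overline{\phi(\omega)}$. The spectral measure of $\bff$ is $\mu_{\bff}(B)=\|1_B[\bff]\|_2^2$. We put $\mathrm{d}\lambda=\mathrm{d}\omega/2\pi$ and, for integrable $S\geq0$,
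\[
G(S)=2^{\int\log S\dd\lambda}.
\]
The classical theorem is the following \cite[Ch.~XII]{Doob}.

\begin{lemma}\label{KS}
Let $\mu_{\bx_0}$ have absolutely continuous part $S\dd\lambda$. The squared distance from $\bx_0$ to the closed linear span of $\bx_{<0}$ is $G(S)$. This span contains $\phi[\bx_0]$ whenever $\phi$ is bounded and vanishes $\lambda$-almost everywhere.
\end{lemma}

The next lemma is a form of the upper semicontinuity of entropy.

\begin{lemma}\label{usc}
For each $c>h_\infty(\bx)$ there is $\varepsilon>0$ such that any random vectors $\bV_L\in\mathbb{R}^L$ with $\limsup_L L^{-1}\E|\bV_L-\bX_L|^2<\varepsilon$ satisfy $\liminf_L L^{-1}h(\bV_L)\leq c$.
\end{lemma}

{\it Proof.}
Choose $d$ with $h(\bX_d)<cd$. Relative entropy with respect to the standard Gaussian law is weakly lower semicontinuous, so $h$ is upper semicontinuous under weak convergence together with convergence of second moments. Hence there is $\varepsilon>0$ such that $h(\bV)\leq cd$ whenever $\E|\bV-\bX'|^2\leq d\varepsilon$ for some copy $\bX'$ of $\bX_d$. For a large multiple $L$ of $d$, cut $\bV_L$ into blocks of length $d$ and let $\bV$ be a uniformly chosen block. Subadditivity and concavity give $h(\bV_L)\leq(L/d)h(\bV)\leq cL$.
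\hfill$\square$

Let $v_\omega=(\e^{\ii k\omega})_{k=0}^{L-1}$, and let $C_L(\phi)$ be the circulant matrix with $C_L(\phi)v_\nu=\phi(\nu)v_\nu$ for $\nu\in2\pi\mathbb{Z}/L$. It is real when the filter is real. At every continuity point $\omega$ of $\phi$,
\begin{equation}\label{fejer}
L^{-1}\left|C_L(\phi)v_\omega-\phi(\omega)v_\omega\right|^2\to0
\end{equation}
boundedly. Indeed, the left side is an average of $|\phi(\nu)-\phi(\omega)|^2$ over $L$ points $\nu$, with weights at most $(L\sin\frac{\omega-\nu}{2})^{-2}$.

By an {\it all-pass filter} we mean a real filter $\Theta$ that is analytic in $\omega$ and has $|\Theta|=1$. This covers all stable rational all-pass filters. Its {\it group delay} is $-\frac{\mathrm{d}}{\mathrm{d}\omega}\arg\Theta$. We need the following case of Shannon's entropy gain formula \cite{Shannon}.

\begin{lemma}\label{invariance}
If $\Theta$ is all-pass and $\by_k=\Theta[\bx_k]$, then $h_\infty(\by)=h_\infty(\bx)$.
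\end{lemma}

{\it Proof.}
The matrix $C_L(\Theta)$ is orthogonal, so $\bV_L=C_L(\Theta)\bX_L$ has entropy $h(\bX_L)$. Integrating \eqref{fejer} against $\mu_{\bx_0}$ gives $\E|\bV_L-\by_{0,\ldots,L-1}|^2=o(L)$. By Lemma~\ref{usc}, $h_\infty(\bx)\leq h_\infty(\by)$. The filter $\Theta^{-1}$ gives the reverse inequality.
\hfill$\square$

We now define $S_*$. An {\it ordering} is an even real-analytic function $\tau:\mathbb{T}\to\mathbb{R}$ that is not invariant under any nontrivial rotation. Frequencies will be revealed in the order of increasing $\tau$; the order from low to high is given by $\tau=-\cos\omega$. By analyticity, $\mathbb{T}$ is a finite union of arcs on which $\tau$ is strictly monotone, and
\begin{equation}\label{nonres}
\{\omega:\tau(\omega+\nu)=\tau(\omega)\}\text{ is finite for }\nu\neq0\text{ in }\mathbb{T}.
\end{equation}

Let $[s_-,s_+]$ be the range of $\tau$, let $A_s=\{\tau\leq s\}$, and let $\Omega_0$ be a symmetric $\lambda$-null set carrying the singular part of $\mu_{\bx_0}$. Let $\F_s$ be the completed $\sigma$-field generated by
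\[
1_{\Omega_0\cup A_s}[\bx_k],\qquad k\in\mathbb{Z}.
\]
These $\sigma$-fields are shift-invariant, so the conditional expectation $\E_s=\E(\cdot\,|\F_s)$ commutes with all filters. They increase with $s$.

Cut $[s_-,s_+]$ into $2^\ell$ equal pieces at $s_0<\cdots<s_{2^\ell}$. The bands $B_1=A_{s_1}$ and $B_j=A_{s_j}\setminus A_{s_{j-1}}$, $j\geq2$, partition $\mathbb{T}$. Predicting each band from the preceding ones leaves the residual
\begin{equation}\label{residual}
\br_k^{(\ell)}=Q_\ell\bx_k=\sum_{j}1_{B_j}\left[\bx_k-\E_{s_{j-1}}\bx_k\right].
\end{equation}
The operators $Q_\ell=\sum_j1_{B_j}(I-\E_{s_{j-1}})$ form a decreasing sequence of orthogonal projections. Hence the limit
\[
\br_k=\lim_{\ell\to\infty}\br_k^{(\ell)}
\]
exists in $\mathcal{L}_2$. Each $Q_\ell$ commutes with filters and annihilates $1_{\Omega_0}[\bx_k]$. Therefore $\{\br_k\}$ has a spectral density $S_*$, and $0\leq S_*\leq S$. We call $\{\br_k\}$ the {\it spectral innovation} and $S_*$ the {\it innovation spectrum} of $\{\bx_k\}$ for the ordering $\tau$.

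\section{Exact Limits in Sequential Prediction}

Our first theorem is the Kolmogorov--Szeg\"o formula without the Gaussian assumption.

\begin{theorem}\label{formula}
Let $\{\bx_k\}$ be stationary and ergodic with finite variance. Then, for every ordering,
\begin{equation}\label{main}
h_\infty(\bx)=\frac12\int\log(2\pi\e S_*)\dd\lambda ,
\end{equation}
where both sides may be $-\infty$. Equivalently, $N(\bx)=G(S_*)$.
\end{theorem}

The second shows that the bound \eqref{bound} is attained in the limit by changing phases only.

\begin{theorem}\label{attain}
Let $\Theta$ be an all-pass filter whose group delay is an ordering. Let $\{\bx_k\}$ be stationary and ergodic with finite variance. Then $\by_k^{(m)}=\Theta^m[\bx_k]$ has the same spectral measure and entropy rate as $\{\bx_k\}$, and
\begin{equation}\label{limit}
\lim_{m\to\infty}D_2(\by^{(m)})^2=\frac{2^{2h_\infty(\bx)}}{2\pi\e}.
\end{equation}
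If the group delay is not an ordering, then \eqref{limit} fails for some such process.
\end{theorem}

The filter \eqref{section} has group delay $(1-a^2)/(1+2a\cos\omega+a^2)$, which is an ordering.

Both theorems follow from three propositions, in which $\{\bx_k\}$ is ergodic. The first says that the spectral innovation is always Gaussian.

\begin{proposition}\label{gauss}
The process $\{\br_k\}$ is Gaussian. For $s<t$, the process $\{1_{A_t\setminus A_s}[\br_k]\}$ is $\F_t$-measurable and independent of $\F_s$.
\end{proposition}

{\it Proof.}
We show that the innovation is a martingale in frequency, and then compute its quadratic variation by ergodicity.

Let $s$ be an interior cut point at level $\ell$. Every band outside $A_s$ has $s_{j-1}\geq s$, so $\E_s$ annihilates the corresponding term of \eqref{residual}. The other terms are $\F_s$-measurable. Letting $\ell\to\infty$ gives
\begin{equation}\label{mart}
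\E_s\br_k=1_{A_s}[\br_k].
\end{equation}
The right side is continuous in $s$ in $\mathcal{L}_2$, and the projections $\E_s$ increase. So \eqref{mart} holds for all $s$, and also with $\F_s$ replaced by $\F_{s+}=\bigcap_{t>s}\F_t$. This proves the measurability claim.

Cut $\mathbb{T}$ at $0$, $\pi$, and the critical points of $\tau$, into arcs $\Gamma_a$. By \eqref{mart},
\[
\bM^a_s=1_{\Gamma_a\cap A_s}[\br_0]=\E_s1_{\Gamma_a}[\br_0]
\]
is a complex square-integrable martingale for $(\F_{s+})$, starting at $0$. Take its right-continuous version with left limits. The family of arcs is symmetric, so $\overline{\bM^a}$ is again one of these martingales. Let $\omega_a$ be the inverse of $\tau$ on $\Gamma_a$, extended continuously by constants. Approximation by step functions gives
\begin{equation}\label{shift}
\bM^a_s\circ T^k=\int_{s_-}^{s}\e^{\ii k\omega_a(u)}\dd\bM^a_u .
\end{equation}
Let $\bK^{ab}$ be the quadratic covariation of $\bM^a$ and $\overline{\bM^b}$. It is a limit in probability of sums of products of increments, and such limits commute with $T$. Hence \eqref{shift} yields
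\begin{equation}\label{bracket}
\bK^{ab}_s\circ T=\int_{s_-}^{s}\e^{\ii(\omega_a(u)-\omega_b(u))}\dd\bK^{ab}_u .
\end{equation}

For $a=b$, this says that $\bK^{aa}_s$ is shift-invariant. By ergodicity it equals its mean:
\[
\bK^{aa}_s=\int_{\Gamma_a\cap A_s}S_*\dd\lambda .
\]
By right continuity, this holds almost surely for all $s$ at once. The right side is continuous, while the jumps of $\bK^{aa}$ are the squared moduli of those of $\bM^a$. Thus $\bM^a$ has continuous paths.

Now let $a\neq b$. The Kunita--Watanabe inequality gives $|\mathrm{d}\bK^{ab}|\leq\mathrm{d}\gamma$, where $\gamma=\bK^{aa}+\bK^{bb}$ is deterministic. Write $\mathrm{d}\bK^{ab}_s=\mathbf{k}_s\dd\gamma(s)$, with $\mathbf{k}$ jointly measurable and $|\mathbf{k}|\leq1$. By \eqref{bracket} and Fubini's theorem, for $\gamma$-almost every $s$,
\begin{equation}\label{eigen}
\mathbf{k}_s\circ T=\e^{\ii(\omega_a(s)-\omega_b(s))}\mathbf{k}_s\quad\text{a.s.}
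\end{equation}
Only interior points $s$ of $\tau(\Gamma_a)\cap\tau(\Gamma_b)$ matter, since each martingale varies only over the image of its own arc. At such points $\omega_a(s)\neq\omega_b(s)$, and by \eqref{nonres} the difference takes each value only finitely often. The shift has at most countably many eigenvalues, because $\mathcal{L}_2$ is separable. Since $\gamma$ has no atoms, \eqref{eigen} forces $\mathbf{k}_s=0$ for $\gamma$-almost every $s$. Hence $\bK^{ab}=0$.

The real and imaginary parts of the $\bM^a$ therefore form a continuous vector martingale with deterministic covariations. By L\'evy's characterization \cite[Sec.~II.4]{JS}, such a martingale is Gaussian, and its increments after $s$ are independent of $\F_s$. Finally, by \eqref{shift},
\[
1_{A_t\setminus A_s}[\br_k]=\sum_a\int_s^t\e^{\ii k\omega_a(u)}\dd\bM^a_u ,
\]
and the integrands are deterministic.
\hfill$\square$

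The Gaussian innovation contributes all of its entropy to the process.

\begin{proposition}\label{lower}
For every ordering, $N(\bx)\geq G(S_*)$.
\end{proposition}

{\it Proof.}
Fix $\ell$ and $\delta>0$. The matrices $P_j=C_L(1_{B_j})$ are orthogonal projections on $\mathbb{R}^L$ with sum $I$. By \eqref{fejer}, as $L\to\infty$,
\[
\kappa_j(\omega):=L^{-1}|P_jv_\omega|^2\to1_{B_j}(\omega)
\]
boundedly, except at finitely many points. Let $\mathbf{F}_j$ and $\mathbf{R}_j$ be the vectors with entries $\E_{s_{j-1}}\bx_k$ and $1_{B_j}[\br_k]$, for $0\leq k<L$. Let $\bZ$ be an independent standard Gaussian vector, and put
\[
\bV_L=\sum_jP_j(\mathbf{F}_j+\mathbf{R}_j)+\sqrt{\delta}\,\bZ .
\]

We first check that $\bV_L$ is close to $\bX_L$. The variable $\bx_0-\E_{s_{j-1}}\bx_0-1_{B_j}[\br_0]$ has an absolutely continuous spectral measure $\mu_j$, and its component in $B_j$ is $1_{B_j}[\br_0^{(\ell)}-\br_0]$. Therefore
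\begin{align}
L^{-1}\E|\bX_L-\bV_L|^2&=\delta+\sum_j\int\kappa_j\dd\mu_j\nonumber\\
&\to\delta+\|\br_0^{(\ell)}-\br_0\|_2^2 .\label{close}
\end{align}

Next we bound its entropy. Let $\mathcal{G}_j$ be generated by $\F_{s_{j-1}}$ and $P_1\bZ,\ldots,P_{j-1}\bZ$. By Proposition~\ref{gauss}, the vectors $P_1\bV_L,\ldots,P_{j-1}\bV_L$ and $\mathbf{F}_j$ are $\mathcal{G}_j$-measurable, whereas $\mathbf{W}_j=P_j(\mathbf{R}_j+\sqrt{\delta}\,\bZ)$ is Gaussian and independent of $\mathcal{G}_j$. The chain rule, with entropies taken in the range of $P_j$, gives
\[
h(\bV_L)\geq\sum_jh(P_j\bV_L|\mathcal{G}_j)=\sum_jh(\mathbf{W}_j).
\]
Let $u$ run over an orthonormal basis of this range that diagonalizes the covariance of $\mathbf{W}_j$, and put $S_j=S_*1_{B_j}+\delta$. Since $|u^Tv_\omega|^2\dd\lambda$ is a probability measure, Jensen's inequality gives
\begin{align}
\log\E(u^T\mathbf{W}_j)^2&=\log\int|u^Tv_\omega|^2S_j\dd\lambda\nonumber\\
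&\geq\int|u^Tv_\omega|^2\log S_j\dd\lambda .\label{jensen}
\end{align}
As $\sum_u|u^Tv_\omega|^2=L\kappa_j(\omega)$, we obtain
\begin{align*}
L^{-1}h(\bV_L)&\geq\frac12\sum_j\int\kappa_j\log(2\pi\e S_j)\dd\lambda\\
&\to\frac12\int\log\left[2\pi\e(S_*+\delta)\right]\dd\lambda .
\end{align*}
Given $c>h_\infty(\bx)$, choose $\ell$ and $\delta$ so that the limit in \eqref{close} is below the $\varepsilon$ of Lemma~\ref{usc}. That lemma then gives $\frac12\int\log(2\pi\e S_*)\dd\lambda\leq c$.
\hfill$\square$

The third proposition converts order in frequency into order in time. A long cascade delivers the frequencies with small group delay well before the others, so a predictor can use the former to estimate the latter.

Let $\Theta$ be as in the first part of Theorem~\ref{attain}, and take its group delay as the ordering $\tau$. Let $\Y_m=\sigma(\by^{(m)}_{<0})$, and put
\begin{align*}
d_m(\bff)&=\|\bff-\E(\bff|\Y_m)\|_2,\\
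\K&=\{\bff\in\mathcal{L}_2:d_m(\Theta^m[\bff])\to0\}.
\end{align*}
Each $d_m$ is a seminorm bounded by $\|\cdot\|_2$, and $\Theta$ is unitary. So $\K$ is a closed subspace. It contains $\bx_k$ for $k<0$.

\begin{proposition}\label{upper}
For every $k\in\mathbb{Z}$, we have $\bx_k-\br_k\in\K$. Moreover,
\[
\limsup_{m\to\infty}D_2(\by^{(m)})^2\leq G(S_*).
\]
\end{proposition}

{\it Proof.}
Lemma~\ref{KS}, applied to $\by^{(m)}$, shows that
\begin{equation}\label{singular}
d_m\left((\phi1_{\Omega_0})[\bx_0]\right)=0\quad\text{for every bounded }\phi.
\end{equation}
The main step is the implication
\begin{equation}\label{claim}
\E_s\bff=\bff\ \text{ and }\ 1_{A_s}[\bff]=0\quad\Longrightarrow\quad\bff\in\K .
\end{equation}

Since $\{\tau=s\}$ is finite, $\F_s$ is generated by the variables $1_{\Omega_0}[\bx_t]$ and $\chi[\bx_t]$, where $t\in\mathbb{Z}$ and $\chi$ is smooth, real, even, and compactly supported in $\{\tau<s\}$. Given $\varepsilon>0$, choose a bounded Lipschitz function $\mathbf{g}$ of finitely many of these variables with $\|\bff-\mathbf{g}\|_2<\varepsilon$. Choose also a smooth $\psi$, compactly supported in $\{\tau>s\}$, with $0\leq\psi\leq1$ and $\|\bff-\psi[\bff]\|_2<\varepsilon$. Then $\|\bff-\psi[\mathbf{g}]\|_2<2\varepsilon$, so it suffices to prove $\psi[\mathbf{g}]\in\K$.

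For each of the finitely many pairs $(\chi,t)$ involved, expand
\[
\psi\Theta^m=\sum_k\alpha_k\e^{-\ii k\omega},\qquad
\chi\e^{\ii t\omega}\Theta^{-m}=\sum_k\beta_k\e^{\ii k\omega}.
\]
The coefficients are oscillatory integrals with fixed smooth amplitudes $\psi$ and $\chi\e^{\ii t\omega}$. Their phases have derivative $\pm(k-m\tau(\omega))$, and their higher derivatives are $O(m)$. On the support of $\psi$ when $k\leq ms$, and on that of $\chi$ when $k>ms$, we have $|k-m\tau|\geq\eta m+|k-ms|$ for a fixed $\eta>0$. Three integrations by parts give
\begin{align*}
|\alpha_k|&\leq C(m+|k-ms|)^{-3},\qquad k\leq ms,\\
|\beta_k|&\leq C(m+|k-ms|)^{-3},\qquad k>ms,
\end{align*}
where $C$ denotes constants independent of $k$ and $m$.

Let $k>ms$. In the expansion
\[
\chi[\bx_t]\circ T^{-k}=\sum_l\beta_l\by^{(m)}_{l-k},
\]
the terms with $l<k$ are $\Y_m$-measurable, and the remaining terms have total norm at most $C(m+k-ms)^{-2}$. By \eqref{singular} and the Lipschitz property,
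\[
d_m(\mathbf{g}\circ T^{-k})\leq C(m+k-ms)^{-2}.
\]
Since $|\alpha_k|\leq1$ for all $k$,
\begin{align*}
d_m\left((\psi\Theta^m)[\mathbf{g}]\right)
&\leq\|\mathbf{g}\|_2\sum_{k\leq ms}|\alpha_k|+\sum_{k>ms}d_m(\mathbf{g}\circ T^{-k})\\
&=O(1/m).
\end{align*}
This proves \eqref{claim}.

By \eqref{residual},
\[
\bx_k-\br_k^{(\ell)}=1_{\Omega_0}[\bx_k]+\sum_j\E_{s_{j-1}}1_{B_j\setminus\Omega_0}[\bx_k].
\]
Every term lies in $\K$, by \eqref{singular} or \eqref{claim}. As $\K$ is closed, $\bx_k-\br_k\in\K$. It follows that $\br_k\in\K$ for $k<0$, so $\K$ contains the best linear predictor $\widehat{\br}_0$ of $\br_0$ from $\br_{<0}$. Thus $\bx_0-(\br_0-\widehat{\br}_0)\in\K$, and
\[
D_2(\by^{(m)})=d_m(\Theta^m[\bx_0])\leq\|\br_0-\widehat{\br}_0\|_2+o(1).
\]
By Lemma~\ref{KS}, $\|\br_0-\widehat{\br}_0\|_2^2=G(S_*)$.
\hfill$\square$

{\it Proof of Theorems~\ref{formula} and~\ref{attain}.}
Suppose that the group delay of $\Theta$ is an ordering. By Lemma~\ref{invariance}, the bound \eqref{bound}, and Propositions~\ref{upper} and~\ref{lower},
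\begin{align*}
N(\bx)&\leq\liminf_{m\to\infty}D_2(\by^{(m)})^2\leq\limsup_{m\to\infty}D_2(\by^{(m)})^2\\
&\leq G(S_*)\leq N(\bx).
\end{align*}
This proves \eqref{limit}, and \eqref{main} for this ordering. Adding a constant to an ordering does not change $S_*$, and an ordering $\tau$ with mean zero is the group delay of the all-pass filter $\exp(-\ii\int_0^\omega\tau)$. Hence \eqref{main} holds for every ordering.

If the group delay is not an ordering, it has period $2\pi/q$ for some integer $q\geq2$. Then $\Theta(\omega+2\pi/q)/\Theta(\omega)$ is constant, so the impulse response is supported on one residue class modulo $q$. Consider
\begin{equation}\label{periodic}
\bx_k=\sigma_{k+\mathbf{j}}\bz_k ,
\end{equation}
where $\sigma$ is positive, nonconstant, and $q$-periodic, the $\bz_k$ are i.i.d.\ standard Gaussian, and $\mathbf{j}$ is independent and uniform modulo $q$. This process is stationary and ergodic. Given $\mathbf{j}$, each residue class carries white Gaussian noise. The filter acts on each class separately as an all-pass filter and shifts the classes cyclically. So every $\by^{(m)}$ has the law of $\bx$. But $D_2(\bx)^2$ is the arithmetic mean of the $\sigma_k^2$, whereas $N(\bx)$ is their geometric mean, which is smaller.
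\hfill$\square$

Theorem~\ref{attain} implies that no lower bound on $D_2$ in terms of the spectrum and the entropy rate can improve on \eqref{bound}, for any ergodic process. Ergodicity cannot be dropped: both theorems fail for white Gaussian noise multiplied by an independent, nondegenerate positive amplitude. The predictor, like the filter, can be chosen without knowing the law of the process. A single scheme learns the conditional mean of every ergodic process of finite variance, in the sense of almost sure time-averaged squared error \cite{MW}.

\subsection{Special Cases}

\subsubsection{Gaussian processes}
Disjoint symmetric bands are independent, so $S_*=S$ and \eqref{main} is the classical formula. For a general ergodic process with $\log S$ integrable, the negentropy rate of \cite{FSJIZ,FZ2} equals
\[
\frac12\int\log\frac{S}{S_*}\dd\lambda ,
\]
and the integrand is nonnegative.

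\subsubsection{Alternating variances}
Take \eqref{periodic} with $q=2$ and $\tau=-\cos\omega$. Given $\mathbf{j}$, the process is Gaussian, and frequency $\omega$ is correlated with $\omega-\pi$. Below $\pi/2$ nothing can be predicted. Any band reaching beyond $\pi/2$ reveals $\mathbf{j}$, and Gaussian regression gives
\[
S_*(\omega)=\begin{cases}(\sigma_0^2+\sigma_1^2)/2,&|\omega|<\pi/2,\\
2\sigma_0^2\sigma_1^2/(\sigma_0^2+\sigma_1^2),&|\omega|>\pi/2.\end{cases}
\]
The geometric mean is $\sigma_0\sigma_1=N(\bx)$, as \eqref{main} asserts.

\subsubsection{Moving averages}
For a moving average of i.i.d.\ variables $\bx_k$, the optimal mean-square prediction error is at least $N(\bx)/\E\bx_0^2$ times the optimal linear one \cite{Kanter,SSW}. Binomial weights show that this constant is always sharp.

\begin{corollary}\label{MA}
Let the $\bx_k$ be i.i.d., let $0<|a|<1$, and put
\[
\bu^{(m)}_k=\sum_{l=0}^m\binom{m}{l}a^{m-l}\bx_{k-l}.
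\]
The best linear predictor of $\bu^{(m)}$ has mean-square error $\E\bx_0^2$ for every $m$, while $D_2(\bu^{(m)})^2\to2^{2h(\bx_0)}/(2\pi\e)$.
\end{corollary}

{\it Proof.}
With $\Theta$ given by \eqref{section}, we have $\bu^{(m)}_k=(1+a\e^{-\ii\omega})^m[\by^{(m)}_k]$. This filter is causal, has leading coefficient $1$, and has a stable causal inverse. So $\bu^{(m)}$ and $\by^{(m)}$ have the same linear and nonlinear prediction errors. Apply Lemma~\ref{KS} and Theorem~\ref{attain}.
\hfill$\square$

The limiting ratio is $6/(\pi\e)$ for uniform inputs and $\e/\pi$ for Laplace inputs.

\subsection{Connections with the Wiener--Masani Formula}

Let $\bx_k\in\mathbb{R}^d$. We apply filters coordinatewise, let $\Omega_0$ carry the singular spectra of all coordinates, and let $\F_s$ be generated by all coordinates of $1_{\Omega_0\cup A_s}[\bx_k]$. Then $S_*$ is a matrix. The Wiener--Masani formula \cite{WM} states that the linear prediction error covariance of a process with spectral density $S$ has determinant $2^{\int\log\det S\dd\lambda}$.

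\begin{theorem}
Let $\{\bx_k\}$, $\bx_k\in\mathbb{R}^d$, be stationary and ergodic with finite variance. For every ordering, its spectral innovation is Gaussian and
\[
h_\infty(\bx)=\frac12\int\log\det(2\pi\e S_*)\dd\lambda .
\]
If the group delay of $\Theta$ is an ordering, the covariance $\Sigma_m$ of $\by_0^{(m)}-\E(\by_0^{(m)}|\Y_m)$ satisfies
\[
\lim_{m\to\infty}\det\Sigma_m=\frac{2^{2h_\infty(\bx)}}{(2\pi\e)^d}.
\]
\end{theorem}

{\it Proof.}
Lemmas~\ref{usc} and~\ref{invariance} are unchanged. In Proposition~\ref{gauss}, use one martingale for each arc and each coordinate. By \eqref{bracket}, covariations on the same arc are invariant and hence deterministic. Those between different arcs vanish as before.

In Proposition~\ref{lower}, let $P_j$ act on the time index and put $S_j=S_*1_{B_j}+\delta I$. A basis vector $u$ now has a Fourier transform $\widehat u(\omega)\in\mathbb{C}^d$. Diagonalizing $S_j(\omega)$ and applying Jensen's inequality replaces \eqref{jensen} by
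\[
\log\int\widehat u^*S_j\widehat u\dd\lambda\geq\int\widehat u^*(\log S_j)\widehat u\dd\lambda .
\]
Since $\sum_u\widehat u\widehat u^*=L\kappa_jI$, the same proof gives $h_\infty(\bx)\geq\frac12\int\log\det(2\pi\e S_*)\dd\lambda$.

The proof of Proposition~\ref{upper} places every coordinate of $\bx_0-(\br_0-\widehat{\br}_0)$ in $\K$. Hence $\Sigma_m\preceq\operatorname{Cov}(\br_0-\widehat{\br}_0)+o(1)I$, and the Wiener--Masani formula gives $\limsup_m\det\Sigma_m\leq2^{\int\log\det S_*\dd\lambda}$. The maximum-entropy bound $(2\pi\e)^d\det\Sigma_m\geq2^{2h_\infty(\bx)}$ \cite{FSJIZ} closes the chain of inequalities as in the scalar case.
\hfill$\square$

\subsection{Viewpoint of Gaussian Innovations}

We return to scalar processes. The next result gives an operational meaning to the whole function $S_*$. After a long cascade, optimal nonlinear prediction at any fixed horizon behaves like linear prediction of a Gaussian process with spectrum $S_*$.

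\begin{corollary}\label{innov}
In the setting of \eqref{limit}, assume $N(\bx)>0$, and take the group delay as the ordering. Let $\br_k=\sum_{l\geq0}c_l\bz_{k-l}$ be the Wold representation of $\{\br_k\}$, so that $c_0=\sqrt{N(\bx)}$ and the $\bz_k$ are i.i.d.\ standard Gaussian. The variables $\bz_k^{(m)}=\Theta^m[\bz_k]$ are also i.i.d.\ standard Gaussian, and for every $k\geq0$,
\begin{equation}\label{multi}
\by_k^{(m)}-\E(\by_k^{(m)}|\Y_m)-\sum_{l=0}^kc_l\bz^{(m)}_{k-l}\to0
\end{equation}
in $\mathcal{L}_2$. Moreover, for $1\leq p\leq2$,
\begin{equation}\label{Lp}
\lim_{m\to\infty}D_p(\by^{(m)})=\frac{\|\bz_0\|_p}{\sqrt{2\pi\e}}\,2^{h_\infty(\bx)} .
\end{equation}
The same holds for $2<p<q$ if $\sup_m\|\by_0^{(m)}\|_q<\infty$.
\end{corollary}

{\it Proof.}
The $\bz_k$ with $k<0$ lie in the closed span of $\br_{<0}$, and hence in $\K$. So Proposition~\ref{upper} gives $\bx_k-\sum_{l=0}^kc_l\bz_{k-l}\in\K$. For $k=0$, this and \eqref{limit} show that $d_m(\bz_0^{(m)})\to1$, that is, $\E(\bz_0^{(m)}|\Y_m)\to0$ in $\mathcal{L}_2$. By stationarity and the tower property, $\E(\bz_l^{(m)}|\Y_m)\to0$ for all $l\geq0$. This proves \eqref{multi}.

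Let $\mathbf{e}_m=\by_0^{(m)}-\E(\by_0^{(m)}|\Y_m)$ and $\sigma_m=\|\mathbf{e}_m\|_2$. By \eqref{multi}, $\|\mathbf{e}_m\|_p\to c_0\|\bz_0\|_p$; for $p>2$ we interpolate, using $\|\mathbf{e}_m\|_q\leq2\|\by_0^{(m)}\|_q$. This is the upper bound in \eqref{Lp}.

For the lower bound, compare the law of $(\mathbf{e}_m,\by^{(m)}_{<0})$ with the law in which $\mathbf{e}_m$ is replaced by an independent centered Gaussian of variance $\sigma_m^2$. The relative entropy is
\[
\tfrac12\log(2\pi\e\sigma_m^2)-h_\infty(\bx)\to0,
\]
so the total variation distance tends to zero. A centered Gaussian density is symmetric and unimodal. Hence, for fixed $K$ and uniformly in $g$,
\[
\E\min\{|\mathbf{e}_m-g(\by^{(m)}_{<0})|^p,K\}\geq\E\min\{|\sigma_m\bz_0|^p,K\}-o(1).
\]
Let $m\to\infty$ and then $K\to\infty$.
\hfill$\square$

By the Marcinkiewicz--Zygmund inequality, the moment condition holds for i.i.d.\ inputs in $\mathcal{L}_q$. The limit \eqref{Lp} should be compared with the bound of \cite{FZ},
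\[
D_p(\bx)\geq\frac{2^{h_\infty(\bx)}}{2\Gamma\left(\frac{p+1}{p}\right)(p\e)^{1/p}}.
\]
The two differ by a factor depending only on $p$, equal to $1$ for $p=2$ and to $2\sqrt{\e}/\pi\approx1.05$ for $p=1$. For $p\neq2$, no all-pass filter can remove this factor for all processes, because such filters leave Gaussian laws unchanged.

\section{Exact Limits in Recursive Algorithms}

We turn to the recursion studied in \cite{FZ},
\begin{equation}\label{rec}
\bx_{k+1}=\bx_k+g_k(\bx_{0,\ldots,k})+\bn_k,
\end{equation}
with deterministic $\bx_0$ and stationary noise $\{\bn_k\}$. The smallest achievable recursive difference is
\[
\Delta_p(\bn)=\inf_{\{g_k\}}\liminf_{k\to\infty}\|\bx_{k+1}-\bx_k\|_p .
\]
The next theorem shows that dispersed noise attains the entropic limit. It also bounds the effect of several noise sources in terms of their separate innovation spectra.

\begin{theorem}\label{recursive}
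(i) Let $\{\bw_k\}$ be ergodic with $N(\bw)>0$, and let the group delay of the all-pass filter $\Theta$ be an ordering. Then, for $1\leq p\leq2$ and standard Gaussian $\bz$,
\[
\lim_{m\to\infty}\Delta_p(\Theta^m[\bw])=\|\bz\|_p\sqrt{N(\bw)} .
\]
(ii) Let $\bn_k=\sum_aH_a[\bw^a_k]$ be a finite sum, where the processes $\{\bw^a_k\}$ are independent and ergodic and the $H_a$ are bounded real filters. Let $S_*^a$ be their innovation spectra for a common ordering. Then
\begin{equation}\label{epi}
\Delta_2(\bn)^2\geq N(\bn)\geq G\Big(\sum_a|H_a|^2S_*^a\Big).
\end{equation}
\end{theorem}

{\it Proof.}
Whatever the $g_k$, induction on \eqref{rec} shows that $\bx_{0,\ldots,k}$ and $\bn_{0,\ldots,k-1}$ determine each other. So $\bx_{k+1}-\bx_k$ is the error of a predictor of $\bn_k$ from $\bn_{0,\ldots,k-1}$, and every sequence of such predictors can be realized. Functions of finitely many past samples are dense among the $\mathcal{L}_p$ functions of the past. Hence $\Delta_p(\bn)=D_p(\bn)$ for $1\leq p\leq2$. Part (i) now follows from Corollary~\ref{innov}, and the first inequality in \eqref{epi} from \eqref{bound}.

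The sum in (ii) need not be ergodic, so we return to the proof of Proposition~\ref{lower}. On the product space, let $\F_s$ be generated by the $\sigma$-fields $\F_s^a$ of the sources. By independence,
\[
\bn_k-\E_s\bn_k=\sum_aH_a\left[\bw_k^a-\E(\bw_k^a|\F_s^a)\right],
\]
which has an absolutely continuous spectral measure. The residuals \eqref{residual} of $\bn$ for this filtration converge to $\br_k=\sum_aH_a[\br_k^a]$, where $\br^a$ is the spectral innovation of $\bw^a$. This process has spectral density $\sum_a|H_a|^2S_*^a$, and by independence it inherits all conclusions of Proposition~\ref{gauss}. The proof of Proposition~\ref{lower} uses only these facts and Lemma~\ref{usc}, which does not require ergodicity. It therefore gives the second inequality in \eqref{epi}.
\hfill$\square$

The geometric mean is superadditive. Thus, for two unfiltered sources, \eqref{epi} and Theorem~\ref{formula} give
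\[
N(\bw^1+\bw^2)\geq G(S_*^1+S_*^2)\geq N(\bw^1)+N(\bw^2).
\]
This refines Shannon's entropy power inequality for entropy rates, which was not used in any of the proofs. When both entropy powers are positive, the second inequality is strict unless $S_*^1$ and $S_*^2$ are proportional. Unlike the inequality of Zamir and Feder \cite{ZF} for linear maps, \eqref{epi} allows dependence over time within each source.

\section{Conclusion}

Every stationary ergodic process of finite variance has a Gaussian spectral innovation with the same entropy rate. Its spectrum takes the place of the power spectrum in the Kolmogorov--Szeg\"o and Wiener--Masani formulas. It also governs optimal nonlinear prediction after a long all-pass cascade, where the mean-square entropic bound is attained in the limit. The proofs give no rate of convergence in the number of sections, and obtaining one for specific classes of processes remains open. Another open question is when a process can be recovered from its spectral innovation.

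\end{document}
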